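\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Far}{\mathcal{F}_{\mathrm{ar}}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\Qhat}{\widehat{Q}}

\title{The Minimax Coverage Error of Prediction Intervals under\\ Local Stationarity and Weak Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

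\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how accurately a prediction interval can be calibrated from $T$ forecast errors that drift with H\"older smoothness $\beta$ and are strongly mixing with coefficients $\tau(k)$. For every $\beta>0$ and every mixing profile, the critical coverage error is of order $\min_m\{(m/T)^\beta+\tau(m)\}$. Any error of larger order can be guaranteed by a procedure that converges to the oracle interval. A procedure that guarantees an error of smaller order stays away from the oracle even on i.i.d.\ data. This threshold is $T^{-a\beta/(a+\beta)}$ when $\tau(k)\asymp k^{-a}$ and $(\log T/T)^\beta$ under geometric mixing. For every polynomial mixing rate we also find, up to constants, the least mean squared distance to the oracle that is compatible with a given coverage error, outside a band of at most logarithmic width at the threshold. The optimal procedure is a randomised rolling-origin method that audits each quantile on later data. The rate $T^{-\beta/(2\beta+1)}$, recently put forward as minimax, is thus not the limit on coverage. Under short memory it is the coverage error forced by optimising the Winkler score.
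\end{abstract}

\section{Introduction}

Conformal prediction \citep{VGS} covers with a prescribed probability when calibration and test scores are exchangeable. Forecast errors are serially dependent and their law changes over time, so forecasters usually calibrate on the $m$ latest errors only. \citet{Halk} studies this rule under H\"older-$\beta$ drift and strong mixing. That paper bounds the coverage error by a multiple of $m^{-1/2}+(m/T)^\beta$, obtains the rate $T^{-\beta/(2\beta+1)}$, and states that no procedure can do better. It thereby raises a basic question: what is the smallest coverage error that can be guaranteed under drift and dependence, and what does the guarantee cost?

Coverage cannot be the only criterion. The rule that returns $\R$ with probability $1-\alpha$ and $\emptyset$ otherwise has no coverage error at all \citep[see][Fact 2.1]{LRCa}. We therefore also measure the mean squared distance $V$ to the oracle interval, which under density bounds is equivalent to the excess Winkler score.

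The answer involves two time scales. Let $b$ be the tolerated coverage error. Drift makes data older than $m(b)=Tb^{1/\beta}$ too stale to use. Dependence allows bursts of atypical errors that have probability $b$ and length $\tau^{-1}(b)$. We prove that useful calibration is possible when the burst is much shorter than $m(b)$, and impossible when it is much longer. For $\tau(k)\asymp k^{-a}$, the cost of a binding tolerance $b$ is
\[
 V\;\asymp\;\frac{1}{m(b)}\sum_{k\le\tau^{-1}(b)}\tau(k)\;+\;\tau(T).
\]
For Lipschitz drift and geometric mixing, the critical coverage error is $\log T/T$, far below $T^{-1/3}$.

\paragraph{Relation to existing work.}
Bounds on marginal coverage beyond exchangeability concern particular procedures: weighted quantiles in \citet{BCRT}, and split conformal prediction in \citet{Oliveira} and \citet{ZCW}. For stationary, absolutely regular scores, \citet{BP} bound the coverage loss of split conformal prediction by a multiple of $\min_k\{k/m+\tau(k)\}$, which is $m^{-a/(a+1)}$ under polynomial mixing. Our procedure has error $O(m^{-a})$ in that setting and needs only equal marginals. \citet{HHW} and \citet{LRCa} treat training-conditional coverage for independent drifting data. \citet{GBM} and \citet{LRCb} solve a different trade-off, between long-run coverage on adversarial sequences and conditional coverage on i.i.d.\ ones.

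Several of our ingredients have precedents. Correcting a nominal level by an estimated coverage error goes back to \citet{Beran}, and level updates that telescope underlie adaptive conformal inference \citep{GC}. Removing bias through a randomly chosen stage recalls \citet{RG}. For independent data, the relation $V\asymp1/m(b)$ is the analogue of the bias--variance trade-off of \citet{Low} and \citet{DSH}, and we use the change-of-expectation argument of the latter. The phenomena caused by dependence have no counterpart in those papers.

Our contributions are: (i) a rolling-origin procedure for which dependence costs only the mixing coefficient at the window length, with an extra logarithm under strong mixing (Theorem~\ref{thm:main}); (ii) the critical coverage error over all procedures, for every smoothness and mixing profile (Theorem~\ref{thm:threshold}); and (iii) the coverage--efficiency frontier under polynomial mixing, including long memory (Theorem~\ref{thm:frontier}).

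Section~\ref{sec:method} describes the criteria and the method. Section~\ref{sec:theory} contains the assumptions and theorems, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:tools} proves two auxiliary results. Appendix~\ref{app:long} treats the long-memory upper bound.

\section{Audited rolling-origin calibration}\label{sec:method}

\subsection{Coverage and efficiency}

Fix a horizon $h\ge1$ and let $S_t=|Y_{t+h}-\hat Y_{t+h|t}|$, $1\le t\le T$, be the rolling-origin scores. We index them by lag: $Z_j=S_{T-j}$ has distribution function $F_j$, which we also regard as a measure. The scores $Z_j$ with $j\ge h$ are observed and $Z_0$ is to be covered. Put
\[
 p=1-\alpha,\qquad \gamma=\tfrac14\min(p,1-p).
\]
A \emph{procedure} is any measurable set $\Chat\subset\R$ computed from the observed scores and independent randomisation. The oracle set is $C^\star=\{x:F_0(x)\le p\}$. Under a law $P$, the \emph{coverage error} and the \emph{inefficiency} are
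\[
 \Delta_P=|\Prob(Z_0\in\Chat)-p|,\qquad V_P=\E\bigl[F_0(\Chat\,\triangle\,C^\star)^2\bigr].
\]
Both average over the randomisation. The interval $\hat Y_{T+h|T}\pm\hat q$ corresponds to $\Chat=(-\infty,\hat q]$, and then $V_P=\E(F_0(\hat q)-p)^2$.

The score of \citet{Winkler} for half-width $q$ is $2q+(2/\alpha)(Z_0-q)_+$. Its mean under $F_0$ exceeds the minimum by $(2/\alpha)\int_{q^\star}^{q}(F_0(x)-p)\,dx$, where $F_0(q^\star)=p$. If $F_0$ has a density bounded above and away from zero between $q$ and $q^\star$, this excess is of order $(F_0(q)-p)^2$.

\subsection{The base method}

Choose a window $m$ and a polynomial order $\ell\ge0$. Let $K=\lfloor m^{1/3}\rfloor$ and define blocks of lags, oldest first, by
\[
 B_i=\Bigl\{j:\frac{m}{2i}<j\le\frac{m}{2i-1}\Bigr\},\qquad 1\le i\le2K.
\]
We assume $m\ge m_0(\ell,h)$, so that all these lags are at least $h$ and $|B_i|\ge\max\{\ell+1,m/(8i^2)\}$. The distance from $B_i$ to $B_{i+1}$, and to lag $0$, is at least $m/(6i^2)$.

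Each block receives weights that extrapolate to lag $0$. With $n=\lfloor|B_i|/(\ell+1)\rfloor$, split the first $(\ell+1)n$ lags of $B_i$ into $n$ progressions $\{j,j+n,\dots,j+\ell n\}$. On each, take the Lagrange weights for evaluation at $0$ and divide them by $n$. Unused lags get weight zero. Every Lagrange weight is at most $(\max B_i/n)^\ell\le Ci^\ell$ in absolute value, so
\begin{equation}\label{eq:weights}
 |w_j|\le\frac{Ci^\ell}{|B_i|},\qquad \sum_{j\in B_i}w_jf(j)=f(0)\quad\text{for all polynomials $f$ of degree at most $\ell$.}
\end{equation}
For $0<u<1$ set
\[
 \Fhat_i(x)=\sum_{j\in B_i}w_j\Ind{Z_j\le x},\qquad \Qhat_i(u)=\min\{x:\Fhat_i(x)\ge u\}.
\]
For $\ell=0$ these are the usual empirical distribution function and quantile. In general $\Fhat_i$ need not be monotone, but $\Qhat_i$ is nondecreasing and its values are observed scores. Let $[e]$ be the point of $[-\gamma/2,\gamma/2]$ nearest to $e$.

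\begin{algorithm}[ht]
\caption{Audited rolling-origin calibration}\label{alg}
\begin{algorithmic}[1]
\Require Observed scores; level $p$; window $m$; order $\ell$.
\State $p_1\leftarrow p$.
\For{$k=1,\dots,K$}
 \State \textbf{[Quantile]} $\hat q_k\leftarrow\Qhat_{2k-1}(p_k)$.
 \State \textbf{[Audit]} $e_k\leftarrow p_k-\Fhat_{2k}(\hat q_k)$.
 \State \textbf{[Correction]} $p_{k+1}\leftarrow p+2[e_k]$.
\EndFor
\State \textbf{[Selection]} Draw $J$ independently with $\Prob(J=k)=\pi_k:=2^{-k}/(1-2^{-K})$, $1\le k\le K$.
\State \textbf{[Interval]} \Return $\hat Y_{T+h|T}\pm\hat q$, where $\hat q=\hat q_J$.
\end{algorithmic}
\end{algorithm}

\subsection{The audit identity}

Stage $k+1$ is selected half as often as stage $k$, and it corrects twice the error found at stage $k$. The errors therefore cancel in the mixture. Indeed, $\Fhat_{2k}(\hat q_k)=p+2[e_{k-1}]-e_k$ with $e_0=0$, and $2\pi_{k+1}=\pi_k$. Hence, for every data sequence,
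\begin{equation}\label{eq:audit}
 \sum_{k=1}^K\pi_k\Fhat_{2k}(\hat q_k)=p-\sum_{k<K}\pi_k\bigl(e_k-[e_k]\bigr)-\pi_Ke_K .
\end{equation}
Apart from an exponentially small last term, the right-hand side differs from $p$ only if some audit finds an error of constant size. This identity takes the place of a Bahadur expansion in our analysis.

\section{Main results}\label{sec:theory}

\subsection{Assumptions}

All conditions concern the scores as they are computed. The first restricts their marginal laws only.

\begin{assumption}[Local stationarity]\label{ass:ls}
$F_j=F(j/T,\cdot)$, where $F(u,\cdot)$ is a continuous distribution function for each $u\in[0,1]$. With $\ell_\beta=\lceil\beta\rceil-1$, each function $F(\cdot,x)$ is $\ell_\beta$ times differentiable, and its derivative of order $\ell_\beta$ is H\"older with exponent $\beta-\ell_\beta$ and constant $L>0$.
\end{assumption}

For $\beta\le1$ this is the drift condition of \citet{Halk}. For $\beta>1$ it is the usual H\"older class. Write $d_m=L(m/T)^\beta$. By Taylor's formula, any weights on lags $j\le m$ that extrapolate polynomials of degree $\ell_\beta$ exactly to lag $0$ satisfy
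\begin{equation}\label{eq:bias}
 \Bigl\|\sum_jw_jF_j-F_0\Bigr\|_\infty\le d_m\sum_j|w_j|.
\end{equation}
The Taylor polynomial is bounded by $1+L$ on $[0,1]$, so its coefficients are bounded, and therefore
\begin{equation}\label{eq:crude}
 \|F_j-F_0\|_\infty\le C(j/T)^{\beta\wedge1}.
\end{equation}

\begin{assumption}[Weak dependence]\label{ass:mix}
For a fixed nonincreasing profile $\tau(k)\to0$, all $j\ge0$ and $k\ge1$, and all events $E\in\sigma(Z_i:i\ge j+k)$ and $E'\in\sigma(Z_i:i\le j)$, we have $|\Prob(E\cap E')-\Prob(E)\Prob(E')|\le\tau(k)$.
\end{assumption}

The last condition controls the oscillation of $\Fhat_i$ when some weights are negative. It holds, for a suitable $\kappa$, if the densities are bounded above and away from zero in the stated region.

\begin{assumption}[Quantile regularity, for $\beta>1$ only]\label{ass:reg}
For a constant $\kappa\ge2$, we have $F_j(I)\le\kappa F_0(I)$ for all $j$ and all intervals $I\subset\{x:|F_0(x)-p|\le2\gamma\}$.
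\end{assumption}

Let $\cF$ be the class of laws satisfying these assumptions. Let $\Far\subset\cF$ be the absolutely regular subclass, in which the joint law of the two groups of scores in Assumption~\ref{ass:mix} is within total variation distance $\tau(k)$ of the product of its marginals. Constants $c,C>0$ depend only on $\alpha,\beta,L,\kappa,h,\ell$ and $\tau$, and may change from line to line.

\subsection{Block accuracy and random thresholds}

For the polynomial profile $\tau(k)=Ak^{-a}$, with $A,a>0$, define
\[
 H(x)=\sum_{1\le k\le x}k^{-a},\qquad
 \psi_m(t)=\frac{1}{m^{a}t^{1+a}}+\Ind{a\ge1}\Bigl(\frac{H(m)}{mt^2}\Bigr)^{2a},\qquad
 \Psi_m(t)=\psi_m(t)+\Bigl(\frac{d_m}{t}\Bigr)^3 .
\]
Appendix~\ref{app:tools} proves the next two results.

\begin{proposition}[Block accuracy]\label{prop:block}
Let $\tau(k)=Ak^{-a}$, $P\in\cF$, $\ell\ge\ell_\beta$, $m_0\le m<T$, $|u-p|\le\gamma$ and $0<t\le1$. Let $E_i(u,t)$ be the event that
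\[
 |\Fhat_i(x)-F_0(x)|\le\max\{t,\tfrac12|F_0(x)-u|\}\quad\text{for all }x.
\]
There is a constant $C_1$ such that $\Prob(E_i(u,t)^c)\le Ci^C\psi_m(t)$ when $t\ge C_1i^\ell d_m$. Consequently $\Prob(E_i(u,t)^c)\le Ci^C\Psi_m(t)$ for all $t\in(0,1]$. On $E_i(u,t)$,
\begin{equation}\label{eq:quant}
 |F_0(\Qhat_i(u'))-u|\le2t\quad\text{for all }u'\in(0,1)\text{ with }|u'-u|\le t.
\end{equation}
\end{proposition}

\begin{lemma}[Random thresholds]\label{lem:dec}
Let $Z$ have continuous distribution function $G$, and let $\mathcal A$ be a $\sigma$-field whose strong mixing coefficient with $\sigma(Z)$ is at most $\tau$. Let $f:\R\to[0,1]$ be an $\mathcal A$-measurable nonincreasing random function, and put $\delta=|\E f(Z)-\E\int f\,dG|$.
\begin{enumerate}
\item[(a)] $\delta\le10n\tau+2^{-n}$ for every integer $n\ge0$. If $\tau$ bounds the absolute regularity coefficient, then $\delta\le\tau$.
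\item[(b)] Suppose $f(x)-f(y)\le(G(y)-G(x)+D)/\sigma$ for all $x<y$, where $\sigma>0$ is a constant and $D\in[0,1]$ is $\mathcal A$-measurable. Then $\delta\le C_r\sigma^{-1/2}\tau+2\E D^r$ for every $r\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Coverage-error decomposition}

In the next theorem the quantile noise enters the inefficiency but not the coverage error. Let $\Lambda_m=\log m$ on $\cF$ and $\Lambda_m=1$ on $\Far$.

\begin{theorem}[Coverage and efficiency of audited calibration]\label{thm:main}
Let $\tau(k)=Ak^{-a}$, $\ell\ge\ell_\beta$ and $m_0\le m<T$. Uniformly over either class, Algorithm~\ref{alg} satisfies
\[
 \Delta_P\le\underbrace{C\,d_m}_{\text{drift}}+\underbrace{C\,m^{-a}\Lambda_m}_{\text{dependence}},
 \qquad
 V_P\le C\Bigl(\frac{H(m)}{m}+d_m^2\Bigr).
\]
If all marginals are equal, the bounds hold with $d_m=0$.
\end{theorem}

\begin{proof}
\textit{Step 1: Errors at one stage.}
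Fix $k$ and $t\in(0,1]$. Partition $[p-\gamma,p+\gamma]$ into at most $2/t$ cells of length at most $t$. Suppose $p_k$ lies in the cell with centre $u$, and that $E_{2k-1}(u,t)$ and $E_{2k}(u,t)$ both hold. Then \eqref{eq:quant} gives $|F_0(\hat q_k)-u|\le2t$, hence $|\Fhat_{2k}(\hat q_k)-F_0(\hat q_k)|\le t$. So $|F_0(\hat q_k)-p_k|\le3t$ and $|e_k|\le4t$.

The level $p_k$ depends only on $B_1,\dots,B_{2k-2}$. By Assumption~\ref{ass:mix} and Proposition~\ref{prop:block}, the probability that $p_k$ lies in a given cell and one of the two events fails is at most
\[
 \Prob(p_k\in\text{cell})\,Ck^C\Psi_m(t)+Ck^{2a}m^{-a}.
\]
Sum over the cells, use $m^{-a}/t\le\Psi_m(t)$, and replace $t$ by $t/4$. This gives
\begin{equation}\label{eq:stage}
 \Prob\bigl(\max\{|F_0(\hat q_k)-p_k|,|e_k|\}>t\bigr)\le Ck^C\Psi_m(t).
\end{equation}

\textit{Step 2: Inefficiency.}
Since $|p_k-p|\le2|e_{k-1}|$ and $\sum_k\pi_kk^C$ is bounded,
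\begin{equation}\label{eq:tail}
 \Prob(|F_0(\hat q)-p|>t)\le C\Psi_m(t),\qquad 0<t\le1.
\end{equation}
Thus $V_P\le C\int_0^1t\min\{1,\Psi_m(t)\}\,dt$. The first term of $\Psi_m$ contributes at most $m^{-2}+\int_{1/m}^1(mt)^{-a}dt\le2H(m)/m$ to the integral. The other two contribute $O(H(m)/m)$ and $O(d_m^2)$, because their exponents in $1/t$ exceed $2$.

\textit{Step 3: Coverage.}
Write $\Prob(Z_0\le\hat q)-p=R_1+R_2+R_3+R_4$, where
\begin{align*}
 R_1&=\sum_k\pi_k\{\Prob(Z_0\le\hat q_k)-\E F_0(\hat q_k)\},&
 R_2&=\sum_k\pi_k\E\Bigl\{F_0(\hat q_k)-\sum_{j\in B_{2k}}w_jF_j(\hat q_k)\Bigr\},\\
 R_3&=\sum_k\pi_k\sum_{j\in B_{2k}}w_j\{\E F_j(\hat q_k)-\Prob(Z_j\le\hat q_k)\},&
 R_4&=\E\sum_k\pi_k\Fhat_{2k}(\hat q_k)-p .
\end{align*}
By \eqref{eq:weights} and \eqref{eq:bias}, $|R_2|\le Cd_m$. The scores that determine $\hat q_k$ are at least $cm/k^2$ steps older than every lag in $B_{2k}\cup\{0\}$. Lemma~\ref{lem:dec}(a), with $f(x)=\Ind{x\le\hat q_k}$ and $n=\lceil a\log_2m\rceil$, therefore gives $|R_1|+|R_3|\le Cm^{-a}\Lambda_m$. Finally $|e_k|\le Ck^\ell$, so \eqref{eq:audit} and \eqref{eq:stage} give
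\[
 |R_4|\le C\sum_k\pi_kk^\ell\,\Prob(|e_k|>\gamma/2)+CK^\ell2^{-K}\le C(m^{-a}+d_m).\qedhere
\]
\end{proof}

\subsection{Optimal calibration window}

The two bounds of Theorem~\ref{thm:main} are minimised by different windows. On $\Far$, coverage is best at
\[
 m\asymp T^{\beta/(a+\beta)},\qquad\text{where}\quad\Delta_P=O\bigl(T^{-a\beta/(a+\beta)}\bigr).
\]
For $a>1$, inefficiency is smallest at the longer window $m\asymp T^{2\beta/(2\beta+1)}$. Between the two, $\Delta_P=O((m/T)^\beta)$ and $V_P=O(1/m)$. Theorem~\ref{thm:frontier} shows that no procedure improves the order of either bound without worsening the other. Every window in this range is thus optimal for its own tolerance. Given $m$ and $\ell\ge\ell_\beta$, the algorithm uses no knowledge of $\beta$, $L$, $a$ or $A$.

\subsection{Minimax coverage error}

We now allow an arbitrary mixing profile and an arbitrary procedure. Define
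\[
 g_T=\min\{g\ge1:\tau(g)\le(g/T)^\beta\},\qquad b_\circ=(g_T/T)^\beta .
\]
Then $b_\circ\to0$. By minimality of $g_T$,
\begin{equation}\label{eq:g}
 \tau(k)\ge2^{-\beta}b_\circ\quad\text{for }1\le k<g_T,
\end{equation}
and so $b_\circ\asymp\min_m\{(m/T)^\beta+\tau(m)\}$. Let $P_U$ be the law of i.i.d.\ uniform scores on $[0,1]$.

\begin{theorem}[Critical coverage error]\label{thm:threshold}
Let $\beta>0$ and let $\tau$ be any mixing profile.
\begin{enumerate}
\item[(i)] For large $T$, every procedure with $\sup_{\Far}\Delta_P\le cb_\circ$ has $V_{P_U}\ge(\alpha p^2/4)^2$.
\item[(ii)] For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for large $T$, some procedure has $\sup_{\cF}\Delta_P\le C_\varepsilon b_\circ$ and $\sup_{\cF}V_P\le4\varepsilon$. This does not require Assumption~\ref{ass:reg}.
\end{enumerate}
Hence, on either class, coverage error $b_T$ is compatible with $\sup_PV_P\to0$ if $b_T/b_\circ\to\infty$, and incompatible with it if $b_T/b_\circ\to0$.
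\end{theorem}

The threshold $b_\circ$ has order $T^{-a\beta/(a+\beta)}$ under polynomial mixing, $(\log T/T)^\beta$ under geometric mixing, and $T^{-\beta}$ under independence or finite-range dependence.

All our lower bounds use the same marginals. Let $\mu_-$ and $\mu_+$ be uniform on $[0,p]$ and $(p,1]$, and put
\[
 G_\delta=(p-\delta)\mu_-+(1-p+\delta)\mu_+,\qquad 0\le\delta\le\gamma .
\]
Then $G_0$ is uniform, and every $G_\delta$ has density in $[3/4,5/4]$ on $[0,1]$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ that vanishes on $[1,\infty)$. By scaling, there is $c_\phi>0$ such that
\begin{equation}\label{eq:bump}
 F_j=G_{\delta\phi(j/m)}\ \text{ satisfies Assumptions \ref{ass:ls} and \ref{ass:reg} whenever }\ \delta\le\min\{\gamma,c_\phi(m/T)^\beta\}.
\end{equation}
To verify mixing, we use that a joint law within total variation distance $\epsilon$ of some product law is within $3\epsilon$ of the product of its own marginals.

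\begin{proof}[Proof of part (i)]
We hide a rare large test score behind ordinary-looking data, and keep the marginals smooth by adding a rare burst in the past.

\textit{Step 1: Construction.}
Under each of two laws $Q_1$ and $Q_2$, let the scores be independent. Under $Q_1$, $Z_0\sim\mu_+$ and all other scores are uniform. Under $Q_2$, $Z_0\sim\mu_-$ and $Z_j\sim\phi(j/g_T)\mu_++(1-\phi(j/g_T))G_0$ for $j\ge1$. With $\epsilon=c'b_\circ$, set
\[
 Q=\frac{Q_1+pQ_2}{1+p},\qquad P=(1-\epsilon)P_U+\epsilon Q .
\]

\textit{Step 2: Membership.}
Since $\mu_+-G_0=p(\mu_+-\mu_-)$, the marginals of $P$ are $G_{\delta\phi(j/g_T)}$ with $\delta=\epsilon p^2/(1+p)$. This includes $j=0$, because $P(Z_0\le p)=(1-\epsilon)p+\epsilon p/(1+p)=p-\delta$. Scores at lags $j\ge g_T$ are i.i.d.\ and independent of the others, so the mixing coefficients vanish at separations $k\ge g_T$. At smaller separations they are at most $3\epsilon$. By \eqref{eq:g} and \eqref{eq:bump}, $P\in\Far$ if $c'$ is small.

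\textit{Step 3: Coverage.}
The observed scores have the same law under $Q_1$ as under $P_U$, so $Q_1(Z_0\in\Chat)=\E_{P_U}\mu_+(\Chat)\le V_{P_U}^{1/2}/\alpha$. Therefore
\[
 Q(Z_0\in\Chat)\le\frac{V_{P_U}^{1/2}}{\alpha}+\frac{p}{1+p}\le\frac{V_{P_U}^{1/2}}{\alpha}+p-\frac{p^2}{2}.
\]
If the coverage errors under $P_U$ and $P$ are both at most $b$, then $Q(Z_0\in\Chat)\ge p-2b/\epsilon$. For $b\le\epsilon p^2/8$ these inequalities give $V_{P_U}^{1/2}\ge\alpha p^2/4$.
\end{proof}

\begin{proof}[Proof of part (ii)]
A window of length $O(g_T)$ holds only boundedly many scores that are $g_T$ steps apart. We therefore need an audit whose errors cancel exactly in a bounded sample, and obtain one from Wald's identity. Stopping the audit when its accumulated error is large resembles the truncation rule of \citet{GBM}.

\textit{Step 1: A pilot quantile.}
Let $\ell=\ell_\beta$, $W=(\ell+1)^{\ell+1}$, $\sigma=\gamma\varepsilon^2$, $n=\lceil4W^2/\sigma^2\rceil$ and $N=(\ell+1)n$. Put $g=hg_T$, so that $\tau(g)\le b_\circ$, and let $\mathcal J=\{0,g,\dots,Ng\}$. Let $\widetilde F$ be the empirical distribution function of the scores at lags $(N+s)g$, $1\le s\le N':=\lfloor\sqrt{T/g}\rfloor$. Define
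\[
 \hat q=\min\{x:\widetilde F(x)\ge p+\sigma U\},\qquad D=\max_{j\in\mathcal J}\|\widetilde F-F_j\|_\infty,
\]
where $U$ is independent and uniform on $[-1,1]$. Then $|F_0(\hat q)-p|\le\sigma+D$.

Fix an integer $r\ge2\beta$ and expand $\E(\widetilde F(x)-\E\widetilde F(x))^{2r}$ into mixed moments of centred indicators. By the covariance inequality \eqref{eq:cov} below, each differs from its value under independence by at most $8r\tau(g)$. The whole moment is therefore at most $C(N')^{-r}+8r\tau(g)\le Cb_\circ$. Monotonicity and a union bound over $C/t$ points give $\Prob(\|\widetilde F-\E\widetilde F\|_\infty>t)\le Cb_\circ t^{-2r-1}$. For large $T$, \eqref{eq:crude} gives $\|\E\widetilde F-F_j\|_\infty\le C(g/T)^{(\beta\wedge1)/2}$ for $j\in\mathcal J$. Hence
\begin{equation}\label{eq:D}
 \E D^{2r+2}\le Cb_\circ .
\end{equation}

\textit{Step 2: Reduction to independent indicators.}
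Let $I_j=\Ind{Z_j\le\hat q}$ for $j\in\mathcal J$. For $\mathcal S\subset\mathcal J$, replace the factors of $\E\prod_{j\in\mathcal S}I_j$ by $F_j(\hat q)$ one at a time, starting from the smallest lag. The error at lag $j$ is the quantity $\delta$ of Lemma~\ref{lem:dec} for $Z=Z_j$ and
\[
 f(x)=\E_U\Bigl[\Ind{x\le\hat q}\prod_{i\in\mathcal S,\,i>j}I_i\prod_{i\in\mathcal S,\,i<j}F_i(\hat q)\Bigr],
\]
where $\E_U$ integrates over $U$ only. This function depends only on lags at least $j+g$. For $x<y$,
\[
 0\le f(x)-f(y)\le\frac{\widetilde F(y)-\widetilde F(x-)}{2\sigma}\le\frac{F_j(y)-F_j(x)+D}{\sigma}.
\]
By Lemma~\ref{lem:dec}(b) and \eqref{eq:D}, each replacement costs at most $C_\varepsilon b_\circ$. By inclusion--exclusion, the law of $(I_j)_{j\in\mathcal J}$ is within total variation distance $C_\varepsilon b_\circ$ of its law in an \emph{ideal model}, in which the $I_j$ are independent Bernoulli$(F_j(\hat q))$ variables given $\hat q$.

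\textit{Step 3: The procedure.}
For $1\le k\le n$, let $X_k=\sum_jw_jI_j$, where $j$ runs over $\{(k+sn)g:0\le s\le\ell\}$ and the $w_j$ are the Lagrange weights for evaluation at $0$. Their absolute sum is at most $W$. Let $M_k=\sum_{i\le k}(X_i-p)$. Let $\nu$ be the first $k$ with $|M_k|>\gamma\varepsilon n$, or $n$ if there is none. Put
\[
 \lambda_1=(1-\varepsilon)\frac{\nu}{n},\qquad \lambda_2=p(1-\lambda_1)-(1-\varepsilon)\frac{M_\nu}{n}.
\]
Since $|M_\nu|\le\gamma\varepsilon n+W+1\le2\gamma\varepsilon n$ and $1-\lambda_1\ge\varepsilon$, we have $0\le\lambda_2\le1-\lambda_1$. Return $(-\infty,\hat q]$ with probability $\lambda_1$, $\R$ with probability $\lambda_2$, and $\emptyset$ otherwise.

\textit{Step 4: Coverage.}
The coverage probability equals
\[
 \E(\lambda_1I_0+\lambda_2)=p+\frac{1-\varepsilon}{n}\sum_{k=1}^n\E\bigl[\Ind{\nu\ge k}(I_0-X_k)\bigr].
\]
In the ideal model, $\{\nu\ge k\}$ is independent of $(I_0,X_k)$ given $\hat q$. Moreover, \eqref{eq:bias} gives $|\E(I_0-X_k\mid\hat q)|\le Wd_{Ng}\le C_\varepsilon b_\circ$. With Step 2, this proves $\Delta_P\le C_\varepsilon b_\circ$.

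\textit{Step 5: Inefficiency.}
In the ideal model, Doob's inequality gives
\[
 \E\max_k|M_k|\le2W\sqrt n+n(\sigma+\E D+Wd_{Ng})\le n(2\sigma+o(1)).
\]
By Markov's inequality and Step 2, $\Prob(\nu<n)\le2\varepsilon+o(1)$, uniformly over $\cF$. Hence $V_P\le\E(\sigma+D)^2+\varepsilon+\Prob(\nu<n)\le4\varepsilon$ for large $T$. The last sentence of the theorem follows by letting $\varepsilon\to0$ sufficiently slowly.
\end{proof}

\subsection{Polynomial mixing regimes}

The procedure just constructed locates the threshold, but it occasionally returns a trivial set and makes no attempt at efficiency. For $\tau(k)=Ak^{-a}$ we can identify the optimal efficiency and attain it with bounded intervals. For either class, define
\[
 \mathcal V_T(b)=\inf\Bigl\{\sup_PV_P:\ \sup_P\Delta_P\le b\Bigr\},\qquad v(b)=\frac{H(b^{-1/a})}{Tb^{1/\beta}},
\]
where the infimum is over all procedures. Let $b_\star$ be as in Table~\ref{tab}. It satisfies $v(b_\star)\asymp b_\star^2$, and $b^2\le Cv(b)$ for $b\le b_\star$.

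\begin{theorem}[Coverage--efficiency frontier]\label{thm:frontier}
Let $\beta>0$ and $\tau(k)=Ak^{-a}$ with $a>0$. On each of $\cF$ and $\Far$, for large $T$,
\[
 \mathcal V_T(b)\asymp
 \begin{cases}
  1,& b\le c\,b_\circ,\\[2pt]
  v(b\wedge b_\star)+T^{-a},& b\ge C\,b_\circ\Lambda_T^{\beta/(a+\beta)},
 \end{cases}
\]
uniformly in $b$. In the second range the rate is attained by Algorithm~\ref{alg} when $a\ge1$, and by its modification in Appendix~\ref{app:long} when $a<1$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The frontier under polynomial mixing. In each row $b_\circ\asymp T^{-a\beta/(a+\beta)}$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Regime & $\mathcal V_T(b)$ above the threshold, for $b\le b_\star$ & $b_\star$\\
\midrule
$a>1$ & $T^{-1}b^{-1/\beta}$ & $T^{-\beta/(2\beta+1)}$\\
$a=1$ & $T^{-1}b^{-1/\beta}\log T$ & $(\log T/T)^{\beta/(2\beta+1)}$\\
$0<a<1$ & $T^{-1}b^{1-1/a-1/\beta}+T^{-a}$ & $T^{-a\beta/(a+\beta+a\beta)}$\\
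\bottomrule
\end{tabular}
\end{table}

On $\Far$ the transition is abrupt: as $b$ crosses $b_\circ$ by a constant factor, $\mathcal V_T(b)$ falls from order one to a negative power of $T$.

\begin{proof}
The first case follows from Theorem~\ref{thm:threshold}(i), because $V_P\le1$ and the trivial rule has $\Delta_P=0$.

\textit{Step 1: Upper bound.}
By monotonicity we may take $b\le b_\star$. Rescaling $b$ by a constant changes $v(b)$ by a bounded factor, so it suffices to achieve $\Delta_P\le Cb$. Let $m=\lfloor Tb^{1/\beta}\rfloor$. Then $d_m\le Lb$ and
\[
 m^{-a}\Lambda_m\le Cb\,(b_\circ/b)^{(a+\beta)/\beta}\Lambda_T\le Cb .
\]
For $a\ge1$ we have $H(m)\asymp H(b^{-1/a})$, and Theorem~\ref{thm:main} gives $\Delta_P\le Cb$ and $V_P\le Cv(b)$. Appendix~\ref{app:long} covers $a<1$. It remains to prove the lower bound on $\Far$.

\textit{Step 2: Bursts at all scales.}
Let $b_\circ\le b\le b_\star$, $\delta=4b$ and $m=\lceil T(\delta/c_\phi)^{1/\beta}\rceil$. Put $\eta_0=1$ and $\eta_i=c_12^{-ia}$ for $i\ge1$. Choose $c_1$ so small that $\sum_{i\ge1}\eta_i\le1/2$ and $3\sum_{2^i>k}\eta_i\le Ak^{-a}$ for all $k\ge1$. Let $2^I$ be the largest power of two not exceeding $c_2b^{-1/a}$. Since $b\ge b_\circ$, we have $2^I\le m$ for small $c_2$. For $0\le i\le I$ define
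\[
 \omega_i=\eta_i\prod_{i<i'\le I}(1-\eta_{i'})\in[\eta_i/2,\eta_i],\qquad
 N=\sum_{i=0}^I\omega_i2^i\asymp H(b^{-1/a}),\qquad \theta_i=\frac{2^i\delta}{N}.
\]
Then $\theta_i\le\delta/\omega_I\le8c_2^a/c_1\le\gamma$ for small $c_2$.

For each $i\le I$, consider the intervals of lags $\{s2^i+1,\dots,(s+1)2^i\}$ that meet $\{1,\dots,m\}$. There are at most $2m/2^i$ of them. Label all intervals independently. An interval of length $2^i$ is \emph{active} with probability $\eta_i$. An active interval has sign $+$ with probability $1-p$ under $P_0$ and $1-p+\theta_i$ under $P_1$, and otherwise sign $-$. Given the labels, draw the $Z_j$, $j\ge1$, independently from
\[
 \phi(j/m)\,\mu_{s(j)}+(1-\phi(j/m))\,G_0,
\]
where $s(j)$ is the sign of the longest active interval containing $j$. (For $j\ge m$ this law is $G_0$.) Draw $Z_0$ independently, from $G_0$ under $P_0$ and from $G_\delta$ under $P_1$.

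\textit{Step 3: Membership and divergence.}
The longest active interval containing a lag $j\le m$ has length $2^i$ with probability $\omega_i$, and $\sum_i\omega_i\theta_i=\delta$. So the marginals are $G_0$ under $P_0$ and $G_{\delta\phi(j/m)}$ under $P_1$, and \eqref{eq:bump} applies. For two groups of lags at separation $k$, at most one interval of each length $2^i>k$ meets both, and no shorter interval does. Given that these intervals are inactive, the groups are independent. By the choice of $c_1$, both laws belong to $\Far$.

Let $\chi^2$ be the chi-squared divergence of $P_1$ from $P_0$, restricted to the observed scores. It is at most the divergence between the laws of the labels, so
\[
 \log(1+\chi^2)\le\sum_{i=0}^I\frac{2m}{2^i}\,\frac{\eta_i\theta_i^2}{p(1-p)}\le\frac{4m\delta^2}{p(1-p)N}\le\frac{Cb^2}{v(b)}\le C .
\]
Hence $\chi^2\le Cb^2/v(b)\le C$.

\textit{Step 4: Change of measure.}
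Let $D=G_0(\Chat\,\triangle\,(-\infty,p])$, so that $\E_0D^2=V_{P_0}$. Pointwise,
\[
 |G_0(\Chat)-p|\le D,\qquad G_\delta(\Chat)-G_0(\Chat)=\delta\{\mu_+(\Chat)-\mu_-(\Chat)\}\le-\delta+\frac{\delta D}{4\gamma}.
\]
Cauchy--Schwarz gives $|\E_1G_0(\Chat)-\E_0G_0(\Chat)|\le(\chi^2V_{P_0})^{1/2}$ and $\E_1D\le\{(1+\chi^2)V_{P_0}\}^{1/2}$. As $Z_0$ is independent of $\Chat$ under both laws, and $v(b)\le C$,
\[
 P_1(Z_0\in\Chat)-P_0(Z_0\in\Chat)\le-4b+Cb\,\{V_{P_0}/v(b)\}^{1/2}.
\]
If both coverage errors are at most $b$, the left side is at least $-2b$. Then $V_{P_0}\ge cv(b)$.

For tolerances above $b_\star$, use the pair constructed for $b_\star$. Either the argument above applies, or one of the two laws has $\Delta_P>b_\star$. In that case independence of $Z_0$ and $\Chat$ gives $V_P\ge\Delta_P^2\ge cv(b_\star)$.

\textit{Step 5: The term $T^{-a}$.}
Let $P'$ be the law of i.i.d.\ scores from $G_\gamma$, and let $P=(1-\epsilon)P_U+\epsilon P'$ with $\epsilon=AT^{-a}/3$. Both belong to $\Far$. For large $T$, the $p$-quantiles of their marginals $G_\gamma$ and $G_{\epsilon\gamma}$ differ by at least $\gamma/2$. The distances of any set from the two oracle sets therefore add up to at least $3\gamma/8$. Since $P\ge\epsilon P'$, we obtain $V_P/\epsilon+V_{P'}\ge c$, and so $\max(V_P,V_{P'})\ge cT^{-a}$.
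\end{proof}

\begin{corollary}[Coverage at optimal efficiency]\label{cor}
Let $a>1$. For every $C'$ there is $c'>0$ such that, for large $T$, any procedure with $\sup_{\Far}V_P\le C'T^{-2\beta/(2\beta+1)}$ has $\sup_{\Far}\Delta_P\ge c'T^{-\beta/(2\beta+1)}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:frontier}, $\mathcal V_T(c'b_\star)\ge c(c')^{-1/\beta}b_\star^2$, which exceeds $C'b_\star^2$ for small $c'$.
\end{proof}

\begin{remark}[The rate $T^{-\beta/(2\beta+1)}$]
Theorem 4 of \citet{Halk} asserts the conclusion of Corollary~\ref{cor} with no efficiency requirement. In that form it is false, and Theorem~\ref{thm:main} shows that requiring convergence to the oracle does not repair it. Its proof needs the total variation distance between two hypotheses to be of the order of their separation, whereas the construction bounds that distance only by a constant. Corollary~\ref{cor} is the corrected statement.
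\end{remark}

\begin{remark}[Winkler score]
All laws used in the lower bounds have marginal densities in $[3/4,5/4]$ on $[0,1]$, and the procedures attaining the second range of Theorem~\ref{thm:frontier} always return an observed score as half-width. On the subclass with such densities, that range of the theorem and Corollary~\ref{cor} therefore hold for intervals $\hat Y_{T+h|T}\pm\hat q$ with the expected excess Winkler score in place of $V_P$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under H\"older drift and mixing, the limit on marginal coverage is set by the balance between $(m/T)^\beta$ and the mixing coefficient $\tau(m)$. The sampling noise of the quantile can be removed from the coverage error by auditing, and it then determines only the price of coverage. Theorem~\ref{thm:threshold} locates the limit for every mixing profile, and Theorem~\ref{thm:frontier} gives the price under polynomial mixing.

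Three matters remain open. Under strong mixing without absolute regularity, the order of $\mathcal V_T(b)$ is undetermined within a factor $(\log T)^{\beta/(a+\beta)}$ above the threshold. The lower bounds use the fact that only the marginal laws must vary smoothly, so the threshold may be lower when joint laws vary smoothly too. Finally, the constants have not been optimised, and we make no claim about performance in small samples.

\appendix

\section{Proofs of Proposition~\ref{prop:block} and Lemma~\ref{lem:dec}}\label{app:tools}

\subsection{Standard inequalities}

Let $X$ and $X'$ be bounded and measurable with respect to two $\sigma$-fields whose strong mixing coefficient is at most $\tau$. For real variables \citep[Chapter 1]{Rio},
\begin{equation}\label{eq:cov}
 |\operatorname{Cov}(X,X')|\le4\tau\|X\|_\infty\|X'\|_\infty .
\end{equation}
For variables in a separable Hilbert space \citep[Lemma 2.2]{DP},
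\begin{equation}\label{eq:hilbert}
 |\E\langle X,X'\rangle-\langle\E X,\E X'\rangle|\le10\tau\|X\|_\infty\|X'\|_\infty .
\end{equation}
For independent centred variables $U_i$ with $|U_i|\le q$ and total variance at most $s^2$, the inequality of \citet{Bennett} implies
\begin{equation}\label{eq:bennett}
 \Prob\Bigl(\Bigl|\sum_iU_i\Bigr|>\lambda\Bigr)\le2\Bigl(\frac{es^2}{q\lambda}\Bigr)^{\lambda/q}.
\end{equation}

\subsection{A tail bound}

The following is a variant of the Fuk--Nagaev inequality in \citet[Chapter 6]{Rio}. We include the proof because the case $a<1$ needs the variance of short groups in place of that of the whole sum.

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_n$ be centred, bounded by $1$, and strongly mixing with coefficients at most $\tau(k)=Ak^{-a}$. Then $\Prob(|\sum_jX_j|>nt)\le C\psi_n(t)$ for $0<t\le1$.
\end{lemma}

\begin{proof}
Let $r=1$ if $a<1$ and $r=2a$ otherwise. Put $\lambda=nt/4$ and $q=\lfloor\lambda/r\rfloor$. If $q=0$, then $\psi_n(t)\ge(4r)^{-a}$ and there is nothing to prove. Otherwise $q\asymp nt$. Cut the sequence into consecutive groups of length $q$, the last possibly shorter, with sums $U_i$. It suffices to bound $\Prob(|\sum U_i|>2\lambda)$ for the sum over odd $i$ and for the sum over even $i$.

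Let $\zeta(x)=\min\{1,(|x|/\lambda-1)_+\}$. In $\E\zeta(\sum U_i)$, replace the terms by independent copies $U_i'$, from the last to the first. If $R$ is the sum of the other terms when $U_i$ is replaced, the change in expectation has absolute value
\[
 \Bigl|\int_{-q}^q\operatorname{Cov}\bigl(\zeta'(R+x),\Ind{U_i>x}\bigr)\,dx\Bigr|\le\frac{8q\tau(q)}{\lambda},
\]
by \eqref{eq:cov}. There are at most $2n/q$ terms, so the total change is at most $Cn^{-a}t^{-1-a}$. Also by \eqref{eq:cov}, $\sum\E U_i^2\le CnH(q)$. Since $\lambda/q\ge r$, \eqref{eq:bennett} gives
\[
 \E\zeta\Bigl(\sum U_i'\Bigr)\le C\Bigl(\frac{H(q)}{nt^2}\Bigr)^r .
\]
To finish, use $H(q)\le C(nt)^{1-a}$ if $a<1$, and $H(q)\le H(n)$ otherwise.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}

Let $t\ge C_1i^\ell d_m$. For $s\in\{t,2t,4t,\dots\}\cap(0,1]$, put $I_s=\{x:|F_0(x)-u|\le4s\}$. The event $E_i(u,t)$ holds if $\sup_{I_s}|\Fhat_i-F_0|\le s$ for each such $s$.

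For $j\le m$ we have $F_j(I_s)\le Cs$. If $\beta\le1$, this follows from $F_j(I_s)\le8s+2d_m$. If $\beta>1$, it follows from Assumption~\ref{ass:reg} when $4s\le\gamma$, and is trivial otherwise. We can therefore cut $I_s$ into at most $Ci^\ell$ intervals, each of mass at most $s/4$ under the continuous measure $\sum_{j\in B_i}|w_j|F_j$.

Write $\Fhat_i$ as the difference of two nondecreasing functions, according to the signs of the weights. If both are within $s/8$ of their means at all endpoints of these intervals, monotonicity gives $\sup_{I_s}|\Fhat_i-\E\Fhat_i|\le s/2$. By \eqref{eq:weights} and Lemma~\ref{lem:tail}, this fails with probability at most
\[
 Ci^\ell\,\psi_{|B_i|}(cs/i^\ell)\le Ci^C\psi_m(s).
\]
By \eqref{eq:bias}, $\|\E\Fhat_i-F_0\|_\infty\le s/2$ if $C_1$ is large. Summing over $s$, with $\psi_m(2s)\le\psi_m(s)/2$, proves the first bound. The bound with $\Psi_m$ is trivial for $t<C_1i^\ell d_m$.

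On $E_i(u,t)$, the inequality $F_0(x)<u-2t$ implies $\Fhat_i(x)<u-t$, and $F_0(x)>u+2t$ implies $\Fhat_i(x)>u+t$. Together with the continuity of $F_0$, this gives \eqref{eq:quant}. \qed

\subsection{Proof of Lemma~\ref{lem:dec}}

The statement for absolute regularity follows from the definition of total variation. For the others, take nested partitions of $\R$, the $l$th consisting of $2^l$ intervals of $G$-mass $2^{-l}$. On each interval of the $l$th partition, let $f_l$ equal the supremum of $f$ over that interval. Then $f\le f_l$ and $\int(f_l-f)\,dG\le2^{-l}$, and $f_0$ is constant in $x$.

Write $f_{l-1}-f_l=\sum_Ic_{l,I}\mathbf 1_I$. The coefficient vanishes on a left child. On a right child it is nonnegative and at most the oscillation of $f$ on the parent. Hence $\sum_Ic_{l,I}\le1$, and the Euclidean norm satisfies $\|c_l\|^2\le\max_Ic_{l,I}\le1$.

Let $n$ be a bounded $\mathcal A$-measurable nonnegative integer, and telescope $f_n=f_0-\sum_{l\ge1}\Ind{l\le n}(f_{l-1}-f_l)$. Apply \eqref{eq:hilbert} to $\Ind{l\le n}c_l$ and the unit vector $(\mathbf 1_I(Z))_I$. This gives
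\[
 \E f(Z)-\E\!\int f\,dG\le\E2^{-n}+10\tau\sum_{l\ge1}\operatorname*{ess\,sup}\bigl(\Ind{l\le n}\|c_l\|\bigr).
\]
Using infima gives the same bound for the opposite difference. A constant $n$ proves (a).

For (b), take $n=\min\{n_0,\lfloor r\log_2(1/D)\rfloor\}$. On $\{l\le n\}$ we have $D\le2^{-l/r}$, so $\|c_l\|^2\le3\cdot2^{-l/r}/\sigma$. The series is thus at most $C_r\sigma^{-1/2}$. Also $2^{-n}\le2^{-n_0}+2D^r$. Let $n_0\to\infty$. \qed

\section{The upper bound under long memory}\label{app:long}

Let $a<1$, and let $b\le b_\star$ and $m=\lfloor Tb^{1/\beta}\rfloor$ be as in Step 1 of the proof of Theorem~\ref{thm:frontier}. The bound $V_P\le C(m^{-a}+b^2)$ of Theorem~\ref{thm:main} is now too large, because of rare long bursts. We limit their effect by confining $\hat q$ to confidence intervals from longer windows. The construction combines the median-of-means device with a comparison across scales in the spirit of \citet{Lepski}.

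\subsection{The modified procedure}

Put $\rho=b^{-1/a}/m$. Then
\begin{equation}\label{eq:rho}
 (m\rho)^{-a}=b,\qquad m^{-a}\rho^{1-a}=b\rho\asymp v(b),\qquad \rho\ge cb .
\end{equation}
Also $\rho\asymp(b_\circ/b)^{1/a+1/\beta}$, so $\rho\le\gamma$ once $b/b_\circ$ exceeds a large constant.

For each radius $r\in\mathcal R=\{\rho,2\rho,4\rho,\dots\}\cap(0,\gamma]$, form the blocks $B_1,B_2,B_3$ of the window $M_r=\lfloor c_3Tr^{1/\beta}\rfloor$. Here $c_3\le1$ is chosen so that $C_13^\ell d_{M_r}\le r/4$. By \eqref{eq:rho}, $M_r\ge cm$. Let $q_r^\pm$ be the median of the three quantiles $\Qhat_i(p\pm r)$, so that $q_r^-\le q_r^+$.

Start from the output $\hat q$ of Algorithm~\ref{alg} with window $m$. Project it successively onto the intervals $[q_r^-,q_r^+]$, in increasing order of $r$. The result $\tilde q$ is the half-width.

\subsection{Failure probabilities}

Call a block good for $r$ if $E_i(p-r,r/4)$ and $E_i(p+r,r/4)$ both hold. Call $r$ good if at least two of its three blocks are good. For a good radius, \eqref{eq:quant} gives
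\begin{equation}\label{eq:good}
 r/2\le p-F_0(q_r^-)\le3r/2,\qquad r/2\le F_0(q_r^+)-p\le3r/2 .
\end{equation}
By Proposition~\ref{prop:block}, each block is bad with probability at most $C\vartheta_r$, where $\vartheta_r=M_r^{-a}r^{-1-a}$. The blocks are at least $cM_r$ apart, so
\[
 \Prob(r\text{ is bad})\le C\min\{\vartheta_r,\ \vartheta_r^2+M_r^{-a}\}.
\]
Let $R$ be the largest bad radius, or $0$ if there is none. Summing over $\mathcal R$ and using \eqref{eq:rho},
\[
 \E R\le C\sum_r(M_rr)^{-a}\le Cb .
\]
In the same way,
\begin{align*}
 \E R^2&\le C\sum_r(M_rr)^{-2a}+CT^{-a}\sum_rr^{1+a}\,r^{1-a-a/\beta}\\
 &\le Cb^2+CT^{-a}\max\{\rho^{1-a-a/\beta},1\}\;\le\; C\{v(b)+T^{-a}\}.
\end{align*}
The last step uses $T^{-a}\rho^{-a/\beta}\le Cm^{-a}$.

\subsection{Coverage and inefficiency}

Let $\xi=F_0(\hat q)-p$ and $\tilde\xi=F_0(\tilde q)-p$. By \eqref{eq:good}, projection at a good radius $r$ never increases $|F_0(\cdot)-p|$, and leaves it at most $3r/2$. If $R=0$, then $|\tilde\xi|\le\min\{|\xi|,2\rho\}$, and $\tilde\xi=\xi$ whenever $|\xi|<\rho/2$. If $R>0$, then either $2R\in\mathcal R$ and $|\tilde\xi|\le3R$, or $R>\gamma/2$. In both cases $|\tilde\xi|\le CR$. Hence
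\[
 \tilde\xi^{\,2}\le\min\{\xi^2,4\rho^2\}+CR^2,\qquad |\tilde\xi-\xi|\le2|\xi|\Ind{|\xi|\ge\rho/2}+CR .
\]
Integrating \eqref{eq:tail}, and using \eqref{eq:rho} and $d_m\le Lb$, gives
\begin{align*}
 \E\min\{\xi^2,4\rho^2\}&\le C(m^{-a}\rho^{1-a}+d_m^2)\le Cv(b),\\
 \E|\xi|\Ind{|\xi|\ge\rho/2}&\le C\{(m\rho)^{-a}+d_m^3/\rho^2\}\le Cb .
\end{align*}
It follows that $V_P=\E\tilde\xi^{\,2}\le C\{v(b)+T^{-a}\}$ and $\E|\tilde\xi-\xi|\le Cb$.

Step 3 of the proof of Theorem~\ref{thm:main} gives $|\E\xi|=|R_2+R_3+R_4|\le Cb$. Finally, given $J=k$, the half-width $\tilde q$ depends only on lags at least $cm/k$. Lemma~\ref{lem:dec}(a) therefore gives $|\Prob(Z_0\le\tilde q)-\E F_0(\tilde q)|\le Cm^{-a}\Lambda_m\le Cb$. Adding the three bounds yields $\Delta_P\le Cb$, which completes the proof of Theorem~\ref{thm:frontier}. \qed

\end{document}
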